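\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\kopt}{k_{\mathrm{opt}}}
\newcommand{\Xrk}{\mathcal{X}_{\rho,\kappa}}

\title{Sketched Discrepancies and the Measurement Cost of Adaptation for Statistical Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many linear measurements of noisy data are needed to match the best spectral cut-off estimator? We assume that the singular system and a bound $\rho$ on the norm of the solution are known, and that measurements may be chosen sequentially and at random. Consider a mildly ill-posed problem with i.i.d.\ noise coefficients of finite variance, and a solution whose oracle risk is large compared with the squared noise level $\delta^2$. We give a rule which, with high probability, attains the smallest realised error up to a factor $1+\varepsilon$ and takes only $O(\log(\rho/\delta))$ measurements more than the oracle. For the prediction error this holds for every operator. For mildly ill-posed problems with Gaussian noise we prove that no method avoids the additive logarithm. In the same setting we determine, up to logarithmic factors in error and cost, the number of measurements needed on Besov bodies with $p<2$ in the dense zone. There the logarithm becomes a power of $1/\delta$, and a phase transition occurs even for known smoothness.
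\end{abstract}

\section{Introduction}

This note is about the amount of data which an adaptive regularisation method has to look at. Let $K:\mathcal X\to\mathcal Y$ be a compact injective operator with dense range between real Hilbert spaces of infinite dimension. We write $Kv_j=\sigma_ju_j$ for its singular system, scaled so that $1=\sigma_1\ge\sigma_2\ge\dots>0$. The task is to recover $x^\dagger$ from
\begin{equation}
y^\delta=Kx^\dagger+\delta Z .
\end{equation}
Throughout, the coefficients $Z_j=(Z,u_j)$ are i.i.d.\ with mean zero and variance one, and $(Z,y)=\sum_jZ_j(y,u_j)$.

The data are accessible through linear measurements $(y^\delta,y_1),(y^\delta,y_2),\dots$ with $y_i\in\mathcal Y$. A \emph{method} chooses each $y_i$ measurably from the earlier results and from auxiliary randomness independent of $Z$. In the same way it decides when to stop and which estimate $\hat x$ to return. We denote its number of measurements by $N$. The noise belongs to the data, so repeating a measurement returns the same number.

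The spectral cut-off estimator
\[
x_k^\delta=\sum_{j=1}^k\frac{(y^\delta,u_j)}{\sigma_j}v_j
\]
takes $k$ measurements. An oracle would take $\kopt$ of them, where $\kopt$ is the smallest minimiser of the realised error $\|x_k^\delta-x^\dagger\|$ over $k\ge0$. Many rules mimic the error of this oracle. Among them are unbiased risk estimation \cite{Li,CGPT}, the risk hull method \cite{CG} and balancing principles \cite{MP03,LW}. Jahn \cite{Jahn} analyses the modified discrepancy principle
\begin{equation}\label{mdp}
k_{\rm dp}=\max_{m\in\mathbb N}\ \min\Big\{k\ge0:\sum_{j=k+1}^m(y^\delta,u_j)^2\le\tau^2m\delta^2\Big\}.
\end{equation}
He shows that, with high probability and up to a constant, it attains the smallest realised prediction error for every operator. For polynomially decaying singular values and finite fourth moments he obtains the same in the norm of $\mathcal X$.

These rules do not mimic the cost of the oracle. They inspect all coefficients which could matter for any solution, however few matter for the one at hand. Jahn names the cost as a drawback of \eqref{mdp} and of the balancing principle, and suggests a combination with early stopping. But Blanchard, Hoffmann and Rei\ss{} \cite{BHR} proved that stopping along the singular basis cannot be fully adaptive. This leaves the question whether any method can match the error and the number of measurements of the oracle at the same time.

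We show that this is possible, and we find the order of the surcharge. Let $R(x^\dagger)=\min_k\E\|x_k^\delta-x^\dagger\|^2$ be the oracle risk and put
\[
\Xrk=\{x\in\mathcal X:\ \|x\|\le\rho,\ R(x)\ge\kappa\delta^2\}.
\]
The second condition plays the role of the non-degeneracy condition in \cite{Jahn}. It holds for all small $\delta$ if $x$ has infinitely many non-zero coefficients. For mildly ill-posed problems our results specialise as follows.

\begin{corollary}\label{cor}
Assume that $\sigma_j\asymp j^{-\beta}$ for some $\beta>0$.
\begin{enumerate}[(a)]
\item For $\varepsilon,\alpha\in(0,1)$ there is a $\kappa$ with the following property. For all $\rho\ge2\delta$ there is a method which for every $x^\dagger\in\Xrk$ satisfies, with probability at least $1-\alpha$,
\[
\|\hat x-x^\dagger\|\le(1+\varepsilon)\min_k\|x_k^\delta-x^\dagger\|,\qquad
N\le\max(\kopt,\kappa)+C_\alpha\log\frac\rho\delta+C_{\alpha,\varepsilon}.
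\]
\item Let the noise be Gaussian and $C_0,\kappa\ge1$. There is a $c>0$ such that the following holds for large $\rho/\delta$ and all integers $\kappa\le k\le(\rho/\delta)^c$. Suppose that a method satisfies $\|\hat x-x^\dagger\|\le C_0\min_i\|x_i^\delta-x^\dagger\|$ with probability at least $9/10$ for every $x^\dagger\in\Xrk$. Then for some $x^\dagger\in\Xrk$ with $\kopt\le k$,
\[
\Prob\big(N>k+c\log(\rho/\delta)\big)\ge1/10 .
\]
\end{enumerate}
\end{corollary}

The starting point is that \eqref{mdp} uses the coefficients beyond the truncation level only through sums of squares, and needs these only to a fixed relative accuracy. A few random measurements estimate such a sum, whatever its length.

Section \ref{sec2} contains the rule, the general upper and lower bounds, and the result for Besov bodies. Section \ref{sec3} relates them to earlier work and describes their limits. The proofs are in Section \ref{sec4}.

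\section{Main Results}\label{sec2}

Put $w_j=\sigma_j^{-2}$, $V_k=\sum_{j\le k}w_j$ and $X_j=(y^\delta,u_j)/\sigma_j$. Note that $V_k\ge k$. The discrepancy of a finite set $S$ is $\Delta(S)=\sum_{j\in S}X_j^2$. We abbreviate
\[
\Delta(k,m)=\Delta(\{k+1,\dots,m\})=\|x_m^\delta-x_k^\delta\|^2 .
\]
A \emph{probe} of $S$ is the single measurement
\[
\Big(y^\delta,\sum_{j\in S}g_j\sigma_j^{-1}u_j\Big)=\sum_{j\in S}g_jX_j
\]
with fresh standard normal $g_j$. Given the data, it is centred normal with variance $\Delta(S)$. This is the Gaussian form of the norm sketch of \cite{AMS}. By the usual $\chi^2$ tail bound, the mean square $\hat\Delta$ of $\lceil8\xi^{-2}\log(2/\alpha')\rceil$ probes satisfies
\begin{equation}\label{probe}
\Prob\big(|\hat\Delta-\Delta(S)|>\xi\Delta(S)\,\big|\,y^\delta\big)\le\alpha',\qquad 0<\xi<1 .
\end{equation}
We call $\hat\Delta$ an estimate with accuracy $\xi$ and error probability $\alpha'$. We also use noisy binary search.

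\begin{proposition}[Karp and Kleinberg \cite{KK}, Gretta and Price \cite{GP}]\label{nbs}
Let $0=p_{-1}\le p_0\le\dots\le p_n=1$ be the unknown head probabilities of $n+2$ coins, and let $\alpha'\in(0,1)$. There is an algorithm which makes at most $C_{\alpha'}\log(n+2)$ tosses and, with probability at least $1-\alpha'$, returns $k\in\{0,\dots,n\}$ with $p_{k-1}\le0.6$ and $p_k\ge0.4$.
\end{proposition}

We now define the rule. Fix $\varepsilon,\alpha\in(0,1)$. Let $\Lambda$ be the smallest positive integer with $2^\Lambda\ge4\rho^2/\delta^2$, and let $m_l=\max\{k:V_k\le2^l\}$ for $l\ge0$. For $l\ge1$, the excess of the $l$-th block over its expected noise energy is
\[
a_l=2^{-l}\big(\delta^{-2}\Delta(m_{l-1},m_l)-V_{m_l}+V_{m_{l-1}}\big).
\]

\medskip\noindent
\emph{Step 1: locate the last block which carries signal.} Let $\vartheta_r=\frac1{16}(1+\frac1{r+1})$. The indices $0,\dots,\Lambda$ play a knock-out tournament. In round $r=1,2,\dots$ the survivors are paired, and an index left over survives. In each pair, estimate the discrepancy of the block with the larger index $l$, with accuracy $1/(100r(r+1))$ and error probability $\alpha2^{-r-2}$. The larger index survives if the resulting estimate of $a_l$ exceeds $(\vartheta_{r-1}+\vartheta_r)/2$. Otherwise the smaller one survives. Call the winner $\hat l$ and put $H=2^{\hat l+1}$, $m=m_{\hat l+1}$.

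\medskip\noindent
\emph{Step 2: minimise the estimated risk on a grid.} Let $n=\lceil1280/\varepsilon\rceil$, $h=H/n$ and $t_i=\max\{k\ge0:V_k\le ih\}$ for $0\le i\le n$. Estimate each $\Delta(t_i,m)$ with accuracy $1/(8n)$ and error probability $\alpha/(4n+4)$, and put
\[
\hat f_i=\delta^{-2}\hat\Delta(t_i,m)+2ih .
\]
Let $\bar k=t_i$ for the smallest $i$ with $\hat f_i\le\min_{i'}\hat f_{i'}+4h$.

\medskip\noindent
\emph{Step 3: step back.} For $0\le k\le\bar k$, toss the $k$-th coin by probing $\{k+1,\dots,\bar k\}$ once. It shows heads if the squared result is at most $3h\delta^2$. Apply Proposition \ref{nbs} with $\alpha'=\alpha/4$ and call the output $\hat k$. Finally, measure the first $\hat k$ coefficients and return $x^\delta_{\hat k}$.

\begin{theorem}\label{th1}
Assume one of the following conditions:
\begin{enumerate}[(A)]
\item $\sup_k kw_k/V_k<\infty$;
\item the noise is Gaussian and $w_k\log k/V_k\to0$.
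\end{enumerate}
Then there is a $\kappa$, depending only on $\varepsilon$, $\alpha$, $(\sigma_j)$ and the law of $Z_1$, such that for all $\rho\ge2\delta$ and $x^\dagger\in\Xrk$, with probability at least $1-\alpha$,
\begin{align}
\|x^\delta_{\hat k}-x^\dagger\|^2&\le(1+\varepsilon)\min_k\|x_k^\delta-x^\dagger\|^2,\label{err}\\
N&\le\max(\kopt,\kappa)+C_\alpha\log(\rho/\delta)+C_{\alpha,\varepsilon}.\label{cost}
\end{align}
The constants $C_\alpha$ and $C_{\alpha,\varepsilon}$ depend only on their subscripts.
\end{theorem}

The rule uses neither $\kappa$ nor the law of the noise. Condition (A) covers polynomial decay and needs no moment beyond the second. Condition (B) covers $\sigma_j\asymp\exp(-j^\theta)$ with $0<\theta<1$. The proof does not use $\sigma_j\to0$. We may therefore apply the theorem with $K$ replaced by the identity and $x^\dagger$ by $Kx^\dagger$. This gives the same statement for the prediction error and \emph{every} operator, with $\kopt$ and $R$ defined through that error.

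The noise level need not be known either.

\begin{proposition}\label{unknown}
Under the assumptions of Theorem \ref{th1} there is a method which does not use $\delta$ and satisfies \eqref{err} and \eqref{cost} with probability at least $1-2\alpha$, after enlarging $\kappa$, $C_\alpha$ and $C_{\alpha,\varepsilon}$.
\end{proposition}

We turn to lower bounds. They apply to all methods, whether or not these return a cut-off estimator. Fix $\rho,\delta,\kappa>0$ and $C\ge1$. A method is called \emph{$C$-adaptive} if $\|\hat x-x^\dagger\|^2\le CR(x^\dagger)$ with probability at least $3/4$ for every $x^\dagger\in\Xrk$. It has \emph{cost at most $M$ at $x^\dagger$} if
\[
\Prob\big(\|\hat x-x^\dagger\|^2\le CR(x^\dagger),\ N\le M\big)\ge3/4 .
\]
For $R>0$ put
\[
J(R)=\Big\{j:\ R<\delta^2V_j\le\frac{\rho^2}{36C}\Big\},\qquad \Sigma(R)=\sum_{j\in J(R)}\frac{w_j}{V_j}.
\]

\begin{theorem}\label{th2}
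Let the noise be Gaussian, let the singular values be arbitrary, and consider a $C$-adaptive method.
\begin{enumerate}[(i)]
\item Suppose that it has cost at most $M$ at some $x\in\Xrk$ with $\|x\|\le\rho/2$. Then $M\ge\Sigma(R(x))/(21C)$. If the method measures only coefficients $(y^\delta,u_j)$, in any order, then even $M\ge|J(R(x))|/2$.
\item Let $V_k\ge\kappa$ and $10^9CkV_k^2\le\rho^2/\delta^2$. Suppose that the method has cost at most $M$ at every $x\in\Xrk\cap\operatorname{span}(v_1,\dots,v_k)$. Then
\[
M\ge k-1+\frac{\Sigma(\delta^2V_k)}{21C}.
\]
\end{enumerate}
\end{theorem}

Suppose that $V_j\le QV_{j-1}$ for all $j\ge2$, as is the case for polynomial and for exponential decay. Then $w_j/V_j\ge Q^{-1}\log(V_j/V_{j-1})$, and summation gives
\begin{equation}\label{sigma}
\Sigma(R)\ge\frac1Q\log\frac{\rho^2}{36CQR}\qquad\text{for }R\ge\delta^2 .
\end{equation}
So the term $\log(\rho/\delta)$ in \eqref{cost} has the right order, and by (ii) it comes on top of the measurements of the oracle. Moreover $\sum_jw_j/V_j=\infty$ for every operator. Hence, by (i), no finite cost is possible without a bound $\rho$.

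Finally we ask what happens when the oracle is nonlinear. Let $\sigma_j\asymp j^{-\beta}$ with $\beta>0$, let $0<p<2$ and put $\gamma=1/p-1/2$. With $I_l=\{2^l,\dots,2^{l+1}-1\}$, consider the Besov bodies
\[
\mathcal B_s=\Big\{x:\ \Big(\sum_{j\in I_l}|(x,v_j)|^p\Big)^{1/p}\le2^{-l(s-\gamma)}\text{ for all }l\ge0\Big\}.
\]
This is the usual sequence model for spatially inhomogeneous solutions. Define
\begin{equation}\label{rates}
k_s=\delta^{-\frac2{2s+2\beta+1}},\qquad r_s=k_s^{-s},\qquad q_s=k_s^{\frac{(2\beta+1)\gamma}{s-\gamma}},\qquad L=\log\frac1\delta .
\end{equation}
In the dense zone $s>(2\beta+1)\gamma$, the minimax error with complete data is of order $r_s$ \cite{Donoho}. An oracle which knows the positions of the significant coefficients attains it by measuring $O(k_s)$ of them.

\begin{theorem}\label{th3}
In this setting let the noise be Gaussian and $(2\beta+1)\gamma<s_0\le s_1<\infty$.
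\begin{enumerate}[(i)]
\item For all small $\delta$ there is a method which, for every $s\in[s_0,s_1]$ and $x^\dagger\in\mathcal B_s$, satisfies with probability at least $1-\delta$
\[
\|\hat x-x^\dagger\|\le L^2r_s\qquad\text{and}\qquad N\le L^9(k_s+q_{s_0}).
\]
\item For every $b\ge0$ there is a $b'$ such that the following holds for small $\delta$ and $s\in[s_0,s_1]$. Suppose that a method satisfies $\Prob(\|\hat x-x^\dagger\|\le L^br_{s_0})\ge3/4$ for all $x^\dagger\in\mathcal B_{s_0}$, and $\Prob(\|\hat x-x^\dagger\|\le L^br_s,\ N\le M)\ge3/4$ for all $x^\dagger\in\mathcal B_s$. Then
\[
M\ge L^{-b'}(k_s+q_{s_0}).
\]
\end{enumerate}
\end{theorem}

The surcharge $q_{s_0}$ is now a power of $1/\delta$, fixed by the roughest class. The case $s_0=s_1=s$ of known smoothness shows a phase transition which is invisible in the minimax rate. For $s\ge(2\beta+2)\gamma$ the $k_s$ measurements of the oracle suffice, up to logarithms. For $(2\beta+1)\gamma<s<(2\beta+2)\gamma$ every method needs polynomially more. For example, $p=\beta=1$ and $s=7/4$ give $q_s=k_s^{6/5}$.

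\section{Comparison to other parameter choice strategies}\label{sec3}

Let $\sigma_j\asymp j^{-\beta}$ and $|(x^\dagger,v_j)|\asymp j^{-s-1/2}$, and keep $\rho$ fixed. The oracle level is of order $k_s$. The largest level which the norm bound does not exclude is $D\asymp\delta^{-2/(2\beta+1)}$.

The modified discrepancy principle, the balancing principle and risk minimisation read all $D$ coefficients when they are restricted to these levels. By Theorem \ref{th2}(i), under Gaussian noise no adaptive method which reads coefficients one at a time improves on this order. Our rule needs $(1+o(1))\kopt$ measurements. Step 1 is a blockwise version of the search in \eqref{mdp} for the last significant discrepancy. Step 2 approximates the unbiased risk criterion, whose asymptotic exactness with complete data is classical \cite{Li,CGPT}. The new part of Theorem \ref{th1} is that \eqref{err} is compatible with \eqref{cost}.

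The closest work is the study of early stopping in \cite{BHR}. It shows that stopping times of the coefficient sequence cannot be rate adaptive, and the second assertion of Theorem \ref{th2}(i) is a relative of that result. If the norm of the $D$-dimensional data is supplied as well, adaptation is possible for oracle levels of order at least $\sqrt D$, but not below. In the example this means $s\le\beta+1/2$. A two-step procedure in \cite{BHR} removes the restriction by always computing at least about $\sqrt D$ coefficients, and Stankewitz \cite{St} enlarges the range by smoothing the residual. These residuals are quadratic functionals of all $D$ coordinates. Theorem \ref{th1} uses no such side information and has no limit on $s$.

For known smoothness in Hilbert scales, the amount of linear information needed was studied by Math\'e and Pereverzev \cite{MP01,MP17}. A cost of adaptation measured in communicated bits appears in distributed estimation \cite{CW}. We are not aware of earlier results on the number of linear measurements needed for an oracle inequality, or of the transition in Theorem \ref{th3}.

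Several of our tools come from other fields. Ward \cite{Ward} and Malioutov, Sanghavi and Willsky \cite{MSW} validate compressed sensing reconstructions with a few extra random measurements. They estimate the whole residual, which under white noise is dominated by the noise; compare the noise folding effect \cite{AE}. The tournament in Step 1 follows \cite{FRPU}, with tolerances that shrink from round to round as in \cite{EMM}. The proof of Theorem \ref{th3}(i) uses the dyadic search for large entries \cite{CM} and the subsampling of level sets \cite{IW}; see \cite{IPW} for adaptive sparse recovery. The change of measure behind the lower bounds is familiar from adaptive sensing \cite{ACD}, where each measurement has fresh noise.

Our results count measurements and not arithmetic operations. A probe combines many singular vectors. The rule therefore saves data acquisition when the singular system is known, as in periodic deconvolution, but it does not save the computation of an unknown singular value decomposition. Exponential decay is not covered by Theorem \ref{th1} in the norm of $\mathcal X$. In that case, however, $D$ itself is of order $\log(\rho/\delta)$. We have not optimised the constants and report no numerical experiments.

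\section{Proofs}\label{sec4}

Except in the proofs of Proposition \ref{unknown}, Corollary \ref{cor} and Theorem \ref{th3}, we divide the data, $x^\dagger$ and $\rho$ by $\delta$, so that $\delta=1$. Write $x_j=(x^\dagger,v_j)$ and
\[
B_k=\sum_{j>k}x_j^2,\qquad S_k=\sum_{j\le k}w_jZ_j^2,\qquad e_k=\|x_k^\delta-x^\dagger\|^2=S_k+B_k .
\]
Then $X_j=x_j+\sqrt{w_j}Z_j$ and $R(x^\dagger)=\min_k(V_k+B_k)$.

We first describe what the probes achieve for fixed data. With $m,H,h$ from the rule, let $F(k)=\Delta(k,m)+2V_k$ for $0\le k\le m$, and let $F_*=\min F$. Note that $F_*\le F(m)\le2H$.

\begin{proposition}\label{alg}
Steps 1 to 3 use at most $C_\alpha\Lambda+C_{\alpha,\varepsilon}$ probes. For any fixed data, with probability at least $1-3\alpha/4$:
\begin{enumerate}[(a)]
\item $a_l<1/8$ for $\hat l<l\le\Lambda$, and $a_{\hat l}\ge1/16$ unless $\hat l=0$;
\item $F(\hat k)\le F_*+19h$, and $\hat k\le k$ for every $k\le m$ with $F(k)\le F_*+h$.
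\end{enumerate}
\end{proposition}

\begin{proof}
Round $r$ of Step 1 has at most $(\Lambda+1)2^{1-r}$ pairs, and each takes $O(r^4(r+\log(1/\alpha)))$ probes. The sum over $r$ is at most $C_\alpha\Lambda$. Step 2 takes $C_{\alpha,\varepsilon}$ probes. Step 3 takes at most $C_\alpha\Lambda$, since $\bar k\le V_m\le2^{\Lambda+1}$.

(a) Let $\xi=1/(100r(r+1))$, so that $4\xi<\vartheta_{r-1}-\vartheta_r$. The number $2^{-l}\Delta(m_{l-1},m_l)$ exceeds $a_l$ by at most one. An estimate with accuracy $\xi$ therefore lets $l$ win in round $r$ if $a_l\ge\vartheta_{r-1}$, and lose if $a_l\le\vartheta_r$.

Put $a_0=\infty$ and let $l^*$ be the largest $l\le\Lambda$ with $a_l\ge\vartheta_0=1/8$. We claim that after round $r$ there is a survivor $l\ge l^*$ with $a_l\ge\vartheta_r$. Take the largest such survivor $l$ after round $r-1$, and assume that the one estimate made for its pair in round $r$ is accurate. If $l$ is unpaired or is the larger index of its pair, it survives. Otherwise it survives or loses to an index $l'>l$ with $a_{l'}>\vartheta_r$. The claim thus holds for all rounds with probability at least $1-\alpha/4$. Applied to the winner, it gives (a).

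(b) Assume that all estimates of Step 2 are accurate and that the binary search succeeds. This has probability at least $1-\alpha/2$. Let $f_i=\Delta(t_i,m)+2ih$ and $f_*=\min f_i\le f_n=2H$. For $k\le m$ let $i(k)=\lceil V_k/h\rceil$. Then
\[
k\le t_{i(k)},\qquad f_{i(k)}\le F(k)+2h,\qquad F(t_i)\le f_i ,
\]
so $F_*\le f_*\le F_*+2h$. If $f_i\le4H$ then $|\hat f_i-f_i|\le h/2$, and otherwise $\hat f_i>3H$. Hence $|\min\hat f_i-f_*|\le h/2$. The selected index has $f_i\le f_*+5h$, which gives $F(\bar k)\le F_*+7h$.

The head probability $p_k=\Prob(\chi_1^2\,\Delta(k,\bar k)\le3h)$ is non-decreasing in $k$. Since $\Prob(\chi^2_1\le1)>0.6$ and $\Prob(\chi_1^2\le1/4)<0.4$, the output satisfies
\[
\Delta(\hat k,\bar k)\le12h,\qquad\text{and}\qquad\Delta(\hat k-1,\bar k)>3h\ \text{ unless }\hat k=0 .
\]
The first bound gives $F(\hat k)\le F(\bar k)+12h\le F_*+19h$.

Now let $F(k)\le F_*+h$. We may assume $k<\bar k$. We have $f_{i(k)}\le f_*+3h$, so $i(k)$ passes the test of Step 2 and $\bar k\le t_{i(k)}$. Thus $V_{\bar k}-V_k\le h$ and
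\[
\Delta(k,\bar k)=F(k)-F(\bar k)+2(V_{\bar k}-V_k)\le3h .
\]
By monotonicity this forces $k\ge\hat k$.
\end{proof}

Next we control the noise on all large scales at once.

\begin{proposition}\label{noise}
Assume (A) or (B) and let $\eta>0$. There is an $l_0\ge1$, independent of $x^\dagger$, such that with probability at least $1-\alpha/4$, for all $l\ge l_0$ and $k\le m_l$,
\begin{equation}\label{omega}
|S_k-V_k|\le\eta2^l,\qquad 2\Big|\sum_{j=k+1}^{m_l}x_j\sqrt{w_j}Z_j\Big|\le\eta\,(2^l+B_k-B_{m_l}).
\end{equation}
\end{proposition}

\begin{proof}
For the first bound it suffices to show that $S_k/V_k\to1$ almost surely. Under (A), let $T_k=\sum_{j\le k}(Z_j^2-1)$. Summation by parts and the strong law give
\[
|S_k-V_k|\le2w_k\max_{j\le k}|T_j|=o(kw_k)=o(V_k).
\]
Under (B), Lemma 1 of \cite{LM} gives $\Prob(|S_k-V_k|>2\sqrt{w_kV_kt}+2w_kt)\le2e^{-t}$. Take $t=2\log k$ and apply the Borel--Cantelli lemma.

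Suppose that the second bound fails for some $l$ and $k$. Choose $i\ge1$ such that $u=2^{l+i}$ satisfies $u/2\le2^l+B_k-B_{m_l}<u$. Then the sum in \eqref{omega} exceeds $\eta u/4$ in modulus, and its variance is at most $w_{m_l}u$. Read downwards from $m_l$, these sums have independent centred increments. For given $l$ and $i$, Kolmogorov's inequality bounds the probability of such a failure by $16w_{m_l}/(\eta^2u)$. For Gaussian noise the exponential maximal inequality gives the bound $2\exp(-\eta^2u/(32w_{m_l}))$. Neither bound depends on $x^\dagger$, so it remains to check summability in $l$ and $i$.

Under (A) we have $w_{m_l}/u\le c2^{-i}/m_l$. Also $V_{k-1}\ge(1-c/k)V_k$, so $V_k$ grows at most polynomially and $m_l$ at least geometrically. Under (B), the Gaussian bound is at most $2m_l^{-2^i}$ for large $l$. Moreover $V_{k+1}/V_k\to1$, so $m_l$ is eventually strictly increasing. In both cases the double series converges.
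\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Take $\eta=1/(18n)$, the corresponding $l_0$, and $\kappa=26\cdot2^{l_0}/\varepsilon$. We work on the intersection of the events of Propositions \ref{alg} and \ref{noise}. It suffices to prove \eqref{err} and $\hat k\le\max(\kopt,\kappa)$.

By \eqref{omega}, for $l\ge l_0$ and $k\le m_l$,
\begin{equation}\label{star}
\big|\Delta(k,m_l)-(B_k-B_{m_l})-(V_{m_l}-V_k)\big|\le\eta\,(3\cdot2^l+B_k-B_{m_l}).
\end{equation}
Put $b_l=2^{-l}(B_{m_{l-1}}-B_{m_l})$. Then $|a_l-b_l|\le\eta(3+b_l)$ for $l\ge l_0$. Let $l_1=\max(\hat l,l_0)$. We have $b_l\le1/7$ for all $l>l_1$. For $l\le\Lambda$ this follows from Proposition \ref{alg}(a), and for $l>\Lambda$ from $b_l\le\rho^22^{-l}$.

Let $m_{l-1}<k\le m_l$ with $l\ge l_1+2$, and put $t=2^{l_1-l}\le1/4$. Then
\[
e_k-e_{m_{l_1}}\ge S_k-S_{m_{l_1}}-\sum_{i=l_1+1}^l2^ib_i\ge2^l\Big(\frac12-t-2\eta-\frac27(1-t)\Big)>0 .
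\]
Consequently
\begin{equation}\label{loc}
\kopt\le m_{l_1+1}.
\end{equation}

\emph{Case $\hat l\ge l_0$.} Here $\kopt\le m$. From $a_{\hat l}\ge1/16$ we get $b_{\hat l}\ge1/32$, and in particular block $\hat l$ is not empty. For $k\le m_{\hat l-1}$ we have $e_k\ge B_k\ge2^{\hat l}/32$. For larger $k$ we have $e_k\ge S_{m_{\hat l-1}+1}\ge(\frac12-\eta)2^{\hat l}$. Thus
\begin{equation}\label{H}
e_{\kopt}\ge H/64 .
\end{equation}
Let $\tilde e_k=e_k-B_m+V_m$ for $k\le m$. By \eqref{omega} and \eqref{star} with $l=\hat l+1$,
\[
|F(k)-\tilde e_k|\le\eta\,(4H+B_k-B_m).
\]
If $F(k)\le4H$ or $\tilde e_k\le4H$, then $B_k-B_m\le5H$, and the right-hand side is at most $9\eta H=h/2$. This applies to a minimiser of $F$ and to $\hat k$. It also applies to $\kopt$, because $\tilde e_{\kopt}\le\tilde e_m\le3H$. Hence $F(\kopt)\le F_*+h$, and Proposition \ref{alg}(b) gives $\hat k\le\kopt$. Furthermore, by \eqref{H},
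\[
e_{\hat k}-e_{\kopt}\le F(\hat k)-F(\kopt)+h\le20h\le\frac{1280}{n}\,e_{\kopt}\le\varepsilon\,e_{\kopt}.
\]

\emph{Case $\hat l<l_0$.} Here $H\le2^{l_0}$ and $\hat k\le m_{l_0}\le\kappa$. Since $\rho^2\ge R(x^\dagger)\ge\kappa$, we have $l_0+1\le\Lambda$. Proposition \ref{alg} gives
\[
\Delta(\hat k,m_{l_0+1})\le F(\hat k)+\frac98\sum_{l=\hat l+2}^{l_0+1}2^l\le9\cdot2^{l_0}.
\]
By \eqref{star}, $B_{\hat k}-B_{m_{l_0+1}}\le10\cdot2^{l_0}$. Also $S_{\hat k}\le2\cdot2^{l_0}$, and $B_{m_{l_0+1}}\le e_{\kopt}$ by \eqref{loc}. So $e_{\hat k}\le e_{\kopt}+12\cdot2^{l_0}$. Finally, \eqref{omega} implies $S_k\ge V_k/2-2^{l_0}$ for all $k$. Therefore $e_{\kopt}\ge\kappa/2-2^{l_0}\ge12\cdot2^{l_0}/\varepsilon$, which proves \eqref{err}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{unknown}]
Apply Proposition \ref{noise} with $\eta_0$, a small absolute multiple of $\eta=1/(18n)$. Since $V_{k+1}/V_k\to1$, we may enlarge $l_0$ so that $V_{m_l}\ge2^{l-1}$ for $l\ge l_0$. Take $\kappa=52\cdot2^{l_0}/\varepsilon$.

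For $i=1,2,\dots$ estimate $\Delta(0,k)$ for $k=m_{2^i}$, with accuracy $\eta_0$ and error probability $\alpha2^{-i}$. Stop as soon as $\hat\Delta\ge\rho^2/\eta_0^2$. Put $\hat\delta^2=\hat\Delta/V_k$ and run the rule with $\hat\delta$ in place of $\delta$.

Assume that these estimates are accurate and that \eqref{omega} holds with $\eta_0$. The triangle inequality gives $|\Delta(0,k)^{1/2}-\delta S_k^{1/2}|\le\rho$. The search therefore stops at the latest when $2^{2^i}\ge64\rho^2/(\delta\eta_0)^2$. The first $i$ estimates take at most $C_{\alpha,\varepsilon}i^2$ probes, which is absorbed by \eqref{cost}.

At the stopping index $\delta^2S_k=(1+O(\eta_0))\hat\Delta$. In particular $S_k\ge\rho^2/\delta^2\ge\kappa$, so $V_k>2^{l_0}$ and $|S_k-V_k|\le2\eta_0V_k$. Hence $\hat\delta/\delta=1+O(\eta_0)$. It follows that \eqref{omega} holds with $\eta$ for the solution $x^\dagger/\hat\delta$ and the noise $(\delta/\hat\delta)Z$, and that $\min_k(V_k+B_k)\ge\kappa/2$ for this solution. The proof of Theorem \ref{th1} used nothing else about the noise.
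\end{proof}

For the lower bounds, let a method with a bounded number of measurements act on $\mu+Z$, where $\mu\in\mathcal Y$ and $Z$ is Gaussian. Its transcript consists of the auxiliary randomness and the results. Let $\Prob_\mu$ be the law of the transcript, and let $\Pi$ be the orthogonal projection onto the span of the measurement vectors. Then $\sum_j\|\Pi u_j\|^2\le N$.

\begin{proposition}\label{kl}
Given the transcript, $Z$ is Gaussian white noise on the kernel of $\Pi$. The Kullback--Leibler divergence satisfies
\begin{equation}\label{klid}
\mathrm{KL}(\Prob_\mu,\Prob_{\mu+zu_j})=\frac{z^2}2\,\E_\mu\|\Pi u_j\|^2 .
\end{equation}
Moreover, let $\mathcal E$ be an event of the transcript and $J$ a finite set. Suppose that
\[
\Prob_\mu\Big(\mathcal E,\ \sum_{j\in J}\|\Pi u_j\|^2\le M'\Big)\ge\frac23,\qquad\Prob_{\mu+z_ju_j}(\mathcal E)\le\frac13\quad\text{for }j\in J .
\]
Then $M'\ge\frac49\sum_{j\in J}z_j^{-2}$.
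\end{proposition}

\begin{proof}
Condition on the auxiliary randomness. Omit redundant measurements and orthonormalise the others as they are chosen. This gives an equivalent transcript with vectors $\phi_1,\phi_2,\dots$, each determined by the past. Orthogonal components of Gaussian white noise are independent. By induction, given the first $i$ results, $Z$ is therefore white noise on the orthogonal complement of $\phi_1,\dots,\phi_i$. In particular the next result is well defined and has conditional law $N((\mu,\phi_{i+1}),1)$. The chain rule gives \eqref{klid}.

For the last claim, abort the method just before a measurement which would raise $\sum_{j\in J}\|\Pi u_j\|^2$ above $M'$. Consider the event that it is not aborted and $\mathcal E$ occurs. Its probabilities under $\mu$ and $\mu+z_ju_j$ differ by at least $1/3$. By Pinsker's inequality and \eqref{klid}, the aborted method has $\E_\mu\|\Pi u_j\|^2\ge4/(9z_j^2)$. Now sum over $j\in J$.
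\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
We interrupt the method if it asks for more than $M$ measurements. Let $|d_j|=3\sqrt{CV_j}$ and $z_j=\sigma_jd_j$. Then $\frac49z_j^{-2}\ge w_j/(21CV_j)$, and $|d_j|\le\rho/2$ for $j\in J(R)$.

(i) Let $J=J(R(x))$ and $\mathcal E=\{N\le M,\ \|\hat x-x\|^2\le CR(x)\}$. For $j\in J$ put $x^{(j)}=x+d_jv_j$, with the sign chosen so that $d_j(x,v_j)\ge0$. Then $R(x^{(j)})\ge R(x)$, so $x^{(j)}\in\Xrk$. Since $V_j>R(x)$, the index $j$ exceeds the minimiser defining $R(x)$. Hence $R(x^{(j)})\le V_j+R(x)\le2V_j$.

Under $x^{(j)}$ we therefore have, with probability at least $3/4$,
\[
\|\hat x-x\|\ge(3-\sqrt2)\sqrt{CV_j}>\sqrt{CR(x)} .
\]
So $\mathcal E$ has probability at least $3/4$ under $x$ and at most $1/4$ under $x^{(j)}$. Proposition \ref{kl} with $M'=M$ gives the first claim.

If only coefficients are measured, the runs under $x$ and $x^{(j)}$ agree until coefficient $j$ is read. Under $x$, each $j\in J$ is thus read among the first $M$ measurements with probability at least $1/2$. This gives $M\ge|J|/2$.

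(ii) Let $J=J(V_k)$ and $A=1100\sqrt{CkV_k}$. Draw $x=A\sum_{j\le k}g_j\sigma_j^{-1}v_j$ with independent standard normal $g_j$. By Markov's inequality, $\|x\|\le\rho/2$ with probability at least $0.99$. With probability at least $0.99$ we also have $A^2g_k^2\ge k$, and then $R(x)=V_k$ because $kw_k\ge V_k$. When both events occur, $x$ and all $x+d_jv_j$ with $j\in J$ belong to $\Xrk$, and $R(x+d_jv_j)\le V_j$.

Let $P$ be the projection onto $\operatorname{span}(u_1,\dots,u_k)$ and put $T=\sqrt{1+A^2}\,P+(I-P)$. Under $x$ the data equal $T\tilde Z$, where $\tilde Z$ is Gaussian white noise. Under $x+d_jv_j$ they equal $T(z_ju_j+\tilde Z)$. We regard the method as acting on $\tilde Z$, or on $z_ju_j+\tilde Z$, with measurement vectors $Ty_i$, and we define $\Pi$ accordingly. Let
\[
\mathcal E=\Big\{N\le M,\ \sum_{j>k}(\hat x,v_j)^2\le CV_k\Big\}.
\]
Under the $j$-th alternative, $|(\hat x,v_j)|\ge2\sqrt{CV_j}$ with probability at least $0.73$. So there $\mathcal E$ has probability less than $1/3$.

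Now consider the solution $x$. With probability at least $0.72$ we have $N\le M$, $\|\hat x-x\|^2\le CV_k$ and $\|PZ\|\le10\sqrt k$. Then $\mathcal E$ occurs, and
\begin{equation}\label{ball}
\Big\|P\tilde Z-\frac{PK\hat x}{\sqrt{1+A^2}}\Big\|\le\frac{\sqrt{CV_k}+10\sqrt k}{A}\le\frac1{100\sqrt k}.
\end{equation}
Given the transcript, $P\tilde Z$ is Gaussian with covariance $P(I-\Pi)P$. If this operator has trace at least one, it has an eigenvalue of at least $1/k$, and then \eqref{ball} has conditional probability at most $0.01$. Hence, with probability at least $0.71$, the event $\mathcal E$ occurs and $\sum_{j\le k}\|\Pi u_j\|^2>k-1$. In that case $\sum_{j\in J}\|\Pi u_j\|^2\le M-k+1$. Apply Proposition \ref{kl} with $\mu=0$ and $M'=M-k+1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Since $V_k\asymp k^{2\beta+1}$, condition (A) holds. This gives (a).

For (b), Markov's inequality shows that $\min_i\|x_i^\delta-x^\dagger\|^2\le20R(x^\dagger)$ with probability at least $0.95$. So the method satisfies $\|\hat x-x^\dagger\|^2\le CR(x^\dagger)$ with $C=20C_0^2$ and probability at least $0.85$. Wherever $\Prob(N>M)<1/10$, it has cost at most $M$. For small $c$ and large $\rho/\delta$ the conditions on $k$ in Theorem \ref{th2}(ii) hold, and they imply $V_k\le\rho/\delta$. The claim follows from \eqref{sigma}, because $\kopt\le k$ on $\operatorname{span}(v_1,\dots,v_k)$.
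\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Implied constants depend only on $p,s_0,s_1$ and $(\sigma_j)$. Put $n_s=k_s^{s/(s-\gamma)}$. The quantities $k_s,r_s,q_s,n_s$ decrease in $s$, and
\begin{equation}\label{ident}
\delta^2k_s^{2\beta+1}=r_s^2,\qquad n_s^{-(s-\gamma)}=r_s,\qquad\delta^2n_s^{2\beta+1}=q_sr_s^2 .
\end{equation}
When a level $l$ is fixed we write $n=2^l$.

\smallskip
\emph{The method.} Let $\tau_l=c_1\delta n^\beta\sqrt L$. We choose $c_1$ so large that, with probability at least $1-\delta^2$,
\begin{equation}\label{sup}
|X_j-x_j|\le\tau_l/2\qquad\text{for all }j\in I_l\text{ and }2^l\le n_{s_0}.
\end{equation}

To \emph{search} a set $S\subset I_l$ at height $a$, estimate $\Delta(S)$ with accuracy $1/2$. Discard $S$ if the estimate is below $a^2/2$. Otherwise halve $S$ and search both halves. A singleton $\{j\}$ is measured directly and is reported if $|X_j|\ge a$.

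The number of estimates in the whole method is at most a power of $1/\delta$. With $O(L)$ probes each, they are all accurate with probability at least $1-\delta^2$. A search then reports exactly the $j\in S$ with $|X_j|\ge a$. Each set which is halved has $\Delta\ge a^2/3$, and so $\sum\min(1,X_j^2/a^2)\ge1/3$ on it. There are $O(L)$ generations of disjoint sets. A search therefore takes
\begin{equation}\label{search}
\lesssim L^2\Big(1+\sum_{j\in S}\min(1,X_j^2/a^2)\Big)
\end{equation}
measurements.

The method has one stage for each $t\in\{s_0+i/L:i=0,1,\dots\}\cap[s_0,s_1]$. Stage $t$ performs the following task for every level with $n\le n_t$ and every height $a=2^i\tau_l\le2$, $i\ge0$.
\begin{quote}
Sample each index of $I_l$ independently with probability $\pi=\min(1,24La^2/r_t^2)$, and search the sample at height $a$. If $\pi<1$ and at least $12L$ indices are reported, make a second search at height $a$, this time of all of $I_l$.
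\end{quote}
The stage is interrupted after $L^7(k_t+q_t)$ measurements. The output is $\hat x=\sum X_jv_j$, summed over all indices which were ever reported.

For a given task let $\nu=|\{j\in I_l:|X_j|\ge a\}|$. There are $O(L^3)$ tasks. By Chernoff's bounds, with probability $1-O(L^3\delta^2)$ all of them have the following properties.
\begin{enumerate}[(1)]
\item The sample has at most $2\pi n+24L$ elements.
\item If $\nu a^2\ge r_t^2$, then all of $I_l$ is searched, unless the stage is interrupted.
\item If a second search is made, then $\nu a^2\ge r_t^2/4$.
\end{enumerate}
For small $\delta$, all the events above hold together with probability at least $1-\delta$. We work on their intersection and let $x^\dagger\in\mathcal B_s$.

\smallskip
\emph{The cost.} Consider a stage $t\le s$. If $n\le k_s$, the sum in \eqref{search} is at most $k_s$. Let $n>k_s$. By \eqref{sup} and $a\ge\tau_l$, the sum is at most
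\[
2\sum_{j\in I_l}\frac{|x_j|^p}{\tau_l^p}+|S|\frac{\tau_l^2}{a^2}\lesssim k_s+|S|\frac{\tau_l^2}{a^2}.
\]
Here we used that $n^{-p(s-\gamma)}(\delta n^\beta)^{-p}$ decreases in $n$ and equals $k_s$ at $n=k_s$. For the sample, property (1) and \eqref{ident} give
\[
|S|\tau_l^2/a^2\lesssim Ln\tau_l^2/r_t^2+L\lesssim L^2q_t .
\]

Suppose that a second search is made. Then $\nu a^2\ge r_s^2/4$, and each of the $\nu$ indices has $|x_j|\ge a/2$. Therefore
\[
\nu(a/2)^2\le n^{-2(s-\gamma)},\qquad\nu(a/2)^p\le n^{-p(s-\gamma)}.
\]
The first inequality gives $n\lesssim n_s$. The second gives $a^{2-p}\gtrsim r_s^2n^{p(s-\gamma)}$. Since $2-p=2p\gamma$, it follows that
\[
\frac{n\tau_l^2}{a^2}\lesssim L\varphi(n),\qquad\varphi(n)=\frac{\delta^2n^{2\beta+1}}{r_s^2}\,\big(r_sn^{s-\gamma}\big)^{-1/\gamma}.
\]
The function $\varphi$ is a constant multiple of a power of $n$, and by \eqref{ident} $\varphi(k_s)=k_s$ and $\varphi(n_s)=q_s$. So $\varphi(n)\lesssim k_s+q_s$ for $k_s<n\lesssim n_s$.

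A stage has $O(L^2)$ tasks. Hence a stage $t\le s$ takes $\lesssim L^6(k_s+q_t)$ measurements, and for small $\delta$ it is not interrupted. A stage $t>s$ takes at most $L^7(k_s+q_s)$ by construction. Summing over the $O(L)$ stages proves the bound on $N$.

\smallskip
\emph{The error.} Let $t$ be the largest stage with $t\le s$. Then $r_t\lesssim r_s$, because $s-t\le1/L$.

Every reported index has $|X_j|\ge\tau_l$. By \eqref{sup} it contributes $\lesssim\min(x_j^2,\tau_l^2)$ to the squared error. The same holds for every index with $|X_j|<\tau_l$ in a level with $n\le n_t$. Together these indices contribute
\[
\lesssim\sum_l\min\big(n\tau_l^2,\ n^{-p(s-\gamma)}\tau_l^{2-p}\big)\lesssim Lr_s^2 .
\]
Indeed, both expressions are $\lesssim Lr_s^2$ at $n=k_s$. The first increases geometrically in $l$, and the second decreases geometrically because $s>(2\beta+1)\gamma$.

The unreported indices in the levels with $n>n_t$ contribute $\lesssim n_t^{-2(t-\gamma)}=r_t^2$. Every remaining index is unreported, lies in a level with $n\le n_t$, and satisfies $\tau_l\le|X_j|\le2|x_j|\le2$. So $a\le|X_j|<2a$ for one of the heights $a$, and $x_j^2\le9a^2$. The corresponding task of stage $t$ did not search all of $I_l$, so $\nu a^2<r_t^2$ by property (2). These indices contribute $\lesssim L^2r_t^2$ in total. Thus $\|\hat x-x^\dagger\|\lesssim Lr_s$, which proves (i).

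\smallskip
\emph{The lower bound.} Put $\lambda=L^b$. We interrupt the method, with output zero, if it asks for more than $M$ measurements.

Let $n=2^l$ be maximal with $n^{-(s_0-\gamma)}\ge3\lambda r_{s_0}$, so that $n\asymp\lambda^{-1/(s_0-\gamma)}n_{s_0}$. Then $3\lambda r_{s_0}v_j\in\mathcal B_{s_0}$ for $j\in I_l$. The event $\{N\le M,\ \|\hat x\|\le\lambda r_s\}$ has probability at least $3/4$ under $x^\dagger=0$, and at most $1/4$ under each of these solutions. Proposition \ref{kl}, applied to $y^\delta/\delta$, gives
\[
M\gtrsim\frac{\delta^2n^{2\beta+1}}{\lambda^2r_{s_0}^2}\gtrsim\lambda^{-2-\frac{2\beta+1}{s_0-\gamma}}\,q_{s_0}.
\]

Now let $n=2^l$ be maximal with $n^{-s}\ge4\lambda r_s$, so that $n\asymp\lambda^{-1/s}k_s$, and put $a=n^{-s-1/2}$. Every $x=\sum_{j\in I_l}\pm av_j$ belongs to $\mathcal B_s$. If $\|\hat x-x\|\le\lambda r_s$, then $\hat x$ gets at most $n/16$ of the signs wrong. The expected number of wrong signs is therefore at most $5n/16$.

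By \eqref{klid} and Pinsker's inequality, flipping the $j$-th sign changes the law of the transcript by at most $(a\sigma_n/\delta)(\E\|\Pi u_j\|^2)^{1/2}$ in total variation. The sum of these distances over $j\in I_l$ is at most $(a\sigma_n/\delta)\sqrt{nM}$. Averaging over the signs, as in Assouad's lemma, we obtain
\[
\frac{5n}{16}\ge\frac12\Big(n-\frac{a\sigma_n}\delta\sqrt{nM}\Big).
\]
Hence $M\gtrsim\delta^2n^{2s+2\beta+2}\gtrsim\lambda^{-(2s+2\beta+2)/s}k_s$. The two bounds on $M$ prove (ii).
\end{proof}

\end{document}
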